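# The Limits of Multinomial Dropout in Shallow and Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multinomial dropout, introduced by Li, Gong and Yang, keeps $k$ randomly drawn neurons of a layer. Their risk bound for linear models contains a term of order $1/k$ that no amount of data removes. In this paper, we ask how small the corresponding term, the *excess dropout risk*, can be in deep networks. We consider ReLU networks with dropout on every hidden layer and no skip connections. The widths, the weights and the example-independent sampling probabilities are arbitrary. The inputs are bounded, and the target is a non-affine, piecewise affine function whose values have a bounded density, such as $|x|$. Standard dropout cannot beat $1/k$ at any depth, but multinomial dropout can. For fixed $L$, we prove a lower bound of order $k^{-2+2^{1-L}}$ at depth $L$, and attain this rate up to logarithms at depth $2L$. Thus the supremum of the exponent over fixed depths is exactly 2. Polynomial depth breaks this barrier and attains $\widetilde O(k^{-8/3})$, while no depth attains $o(k^{-4})$. The upper bounds are explicit constructions, and we do not claim that training finds them.

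## 1 Introduction

Dropout trains a network while randomly removing neurons, usually by independent coin flips [2]. Li, Gong and Yang [1] proposed instead to draw $k$ neurons from a multinomial distribution. For linear models they proved a risk bound of the form
$$\mathcal L(\mathbf w_*)+R(\mathbf w_*)+O(1/\sqrt n),$$
where $n$ is the sample size and $R$ is the regularizer induced by dropout. They bounded a quadratic approximation of $R$ by $O(1/k)$ and chose the sampling probabilities to minimize that bound. They then applied the same rule to hidden layers, under the name *evolutional dropout*, and evaluated it experimentally.

In this paper, we study how far the term $\mathcal L+R$ can be reduced when the probabilities and the network are both chosen optimally. One might expect the order $1/k$ to be unavoidable, because the output is an average of $k$ independent draws. However, the counts of a multinomial mask have a fixed sum, so a layer whose neurons all hold the same value transmits it without noise. A deep network can exploit this by bringing its neurons into agreement. The obstacle is that a ReLU network computes nonlinear functions only by switching neurons off, and a neuron that is off disagrees with the rest.

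Our contributions, for the networks and targets described in the abstract, are as follows.

- We show that the best excess dropout risk at fixed depth $L$ is $k^{-2+2^{-\Theta(L)}}$. The upper and lower bounds match up to logarithms and a factor of two in depth. Standard dropout is limited to $\Omega(1/k)$.
- We show that depth $\Theta(\log\log k)$ is necessary and sufficient for the rate $O(k^{-2})$.
- For unrestricted depth, we construct networks with rate $\widetilde O(k^{-8/3})$ and prove a lower bound $\Omega(k^{-4})$. The gap between these two remains open.

Sections 2 and 3 give related work and preliminaries. Section 4 states the results, and the supplement proves them.

## 2 Related Work

In this section, we discuss work on dropout and on computation with unreliable neurons.

Wager et al. [3] analyzed dropout as a regularizer of generalized linear models, and Helmbold and Long [4] showed that it behaves quite differently in deep ReLU networks. Foong et al. [5] and Manita et al. [6] proved universal approximation theorems for networks with dropout switched on, and Yao [7] gave quantitative bounds for independent edge masks. These constructions reduce noise by averaging independent copies, as in the sampling argument of Maurey and Barron [8]. Such averaging gives variance of order $1/k$. We know of no earlier result that gives faster rates for non-affine targets under multinomial dropout, or lower bounds for it at arbitrary width and depth.

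Reliable computation with faulty components goes back to von Neumann [9], and Zlokapa et al. [10] constructed fault-tolerant ReLU neurons. There, a value is represented by a bundle of neurons and read by majority or median. Our constructions borrow the use of redundancy, but the answer must be read by one *linear* unit, which is the source of our lower bounds. We also borrow iterative refinement from numerical analysis, and the idea of converting a number into a duration from electronic ramp converters. Lemma 1 is a variant of classical comparison inequalities for i.i.d. sums; see [11].

## 3 Preliminaries

In this section, we define the networks and the quantity to be minimized.

Let $\mathbf x\sim\mathcal D$ be a feature vector in a fixed dimension, and let $f=f(\mathbf x)\in[0,1]$ be the target. The label $y\in\{\pm1\}$ satisfies $\Pr(y=1\mid\mathbf x)=1/(1+e^{-f})$. We use the logistic loss $\ell$, whose Bayes risk is $\mathcal L_*=\mathrm E[\ell(f,y)]$.

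**Definition 1 (Multinomial Dropout Network).** A network of depth $L$ sets $\widehat{\mathbf x}^0=\mathbf x$ and computes
$$\mathbf x^l=(W^l\widehat{\mathbf x}^{l-1}+\mathbf b^l)_+,\qquad \widehat{\mathbf x}^l=\mathbf x^l\circ\boldsymbol\epsilon^l\quad(1\le l\le L),\qquad Y=\mathbf w^\top\widehat{\mathbf x}^L+b.$$
Here $\epsilon^l_i=m^l_i/(kp^l_i)$, and the count vectors $\mathbf m^l\sim Mult(\mathbf p^l;k)$ are independent of each other and of $(\mathbf x,y)$.

**Remark:** The probabilities may depend on the data distribution and on the weights in any way. This includes the rule $p^l_i\propto\sqrt{\mathrm E[(x^l_i)^2]}$ of [1]. It does not include the mini-batch estimate of that rule, which depends on the current example.

**The excess dropout risk.** Let $\mathcal L$ be the risk with all masks set to one, and write $\mathrm E[\ell(Y,y)]=\mathcal L+R$. We study
$$\mathcal E=\mathcal L+R-\mathcal L_*,$$
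and let $\mathcal E_L(k)$ be its infimum over all networks of depth $L$. Lower bounds on $\mathcal E$ concern the dropout objective, and do not imply lower bounds on $\mathcal L$ alone.

Given $\mathbf x$, the expected loss is convex in $Y$ and minimized at $f$. Its second derivative is at most $1/4$ everywhere and at least $1/10$ on $[-1,2]$. Hence
$$\tfrac1{20}\mathrm E\min\{(Y-f)^2,1\}\le\mathcal E\le\tfrac18\mathrm E(Y-f)^2.\tag{1}$$
We use the loss only through (1), so our results also hold for the mean squared error.

The lower bounds use Assumption A and the upper bounds use Assumption B.

- **Assumption A.** The random variable $f(\mathbf x)$ has a density bounded by $\Delta$, and $f$ is not almost surely equal to an affine function.
- **Assumption B.** The support of $\mathcal D$ is bounded. There are finitely many affine functions $g_i$ such that $f$ is affine on each cell determined by the tests $g_i>0$.

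Both hold for $f(x)=|x|$ with $x$ uniform on $[-1,1]$. Constants $c,C>0$ depend only on $f$ and $\mathcal D$, and $k\ge2$ throughout.

**Proposition 1.** *Under Assumption A, suppose that the last hidden layer has width $d$ and uses standard dropout with a fixed rate $\delta\in(0,1)$. Put $k=(1-\delta)d$. Then $\mathcal E\ge c_\delta/k$, whatever the earlier layers compute.*

## 4 The Limits of Multinomial Dropout

In this section, we first treat networks of bounded depth and then remove the restriction on depth.

### 4.1 Networks of Bounded Depth

The following theorem holds for all widths, weights and sampling probabilities.

**Theorem 1.** *Under Assumption A, for every $L\ge1$,*
$$\mathcal E_L(k)\ge c\,126^{-3L}\,k^{-2+2^{1-L}}.$$

**Remark:** For $L=1$, the network is a linear model on hidden features, and no choice of features or probabilities improves the order $1/k$ in [1]. The proof shows that an accurate network rarely draws an inactive neuron in its last layer. Part of that layer therefore acts linearly and can be merged into the output unit.

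**Theorem 2.** *Under Assumption B, for every $L\ge1$,*
$$\mathcal E_{2L}(k)\le C\,k^{-2+2^{1-L}}\log^8k.$$
*Moreover, $\mathcal E_L(k)\le C/k^2$ for some $L=O(\log\log k)$ as $k\to\infty$.*

**Remark:** Most draws carry a common estimate of $f$, and about $s$ draws are used to correct it. If the current error is $s/k$, then sampling the correction and losing draws to it each cause an error of about $\sqrt s/k$. Thus two layers replace $s$ by roughly $\sqrt s$. These networks have $\mathcal L-\mathcal L_*=O(k^{-8})$, so their excess dropout risk is essentially the regularizer $R$.

Under both assumptions, the two theorems show that the supremum of the exponent over fixed depths is 2. They also show that depth $\Theta(\log\log k)$ is necessary and sufficient for $O(k^{-2})$, since Theorem 1 forces $2^{1-L}\log k\le CL$.

### 4.2 Networks of Unrestricted Depth

Theorem 1 gives the lower bound $k^{-2-o(1)}$ whenever $L=o(\log k)$. This bound fails for much deeper networks.

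**Theorem 3.** *Under Assumption B, $\mathcal E_L(k)\le Ck^{-8/3}\log^C(2k)$ for some $L=O(k^{4/3})$.*

**Remark:** The network stores $f$ in binary and uses it as a timer. When the timer expires, all neurons switch off at once and so agree exactly. The remaining layers add a small constant to this common value at each step. The construction uses exponentially large weights in one layer.

Depth nevertheless cannot give more than a polynomial gain.

**Theorem 4.** *Under Assumption A, $\mathcal E_L(k)\ge c/k^4$ for every $L$.*

Finally, the upper bounds need no special sampling probabilities.

**Proposition 2.** *The networks in Theorems 2 and 3 can be chosen to have width $d=2k$, uniform probabilities, and $\mathrm E[(x_i^l)^2]=1$ for all neurons. They then obey the rule $p^l_i\propto\sqrt{\mathrm E[(x^l_i)^2]}$ at the dropout level $k=d/2$ used in [1].*

## 5 Conclusion

In this paper, we have bounded how far the $1/k$ term of multinomial dropout can be improved in ReLU networks without skip connections. For targets satisfying Assumptions A and B, the fixed number of draws gives a polynomial advantage over standard dropout. The limiting exponent at fixed depth is 2. At unrestricted depth it lies between $8/3$ and 4, and we have not determined it. Whether gradient methods find networks that beat $1/k$ is also open.

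## References

[1] Z. Li, B. Gong and T. Yang. Improved dropout for shallow and deep learning. *NIPS*, 2016. arXiv:1602.02220.

[2] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 15, 2014.

[3] S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013.

[4] D. Helmbold and P. Long. Surprising properties of dropout in deep networks. arXiv:1602.04484.

[5] A. Foong, D. Burt, Y. Li and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. arXiv:1909.00719.

[6] O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. arXiv:2012.10351.

[7] J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

[8] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

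[9] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[10] A. Zlokapa, A. Tan, J. Martyn, I. Fiete, M. Tegmark and I. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.

[11] S. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.*, 14, 1993.

## 6 Supplement

We generate the mask of layer $l$ from i.i.d. draws $\Theta_l=(\theta^l_1,\dots,\theta^l_k)$ with law $\mathbf p^l$. A *run* is a value of $\mathbf x$ and of all the draws. A draw is *silent* if the drawn neuron outputs zero. Let
$$\psi_\lambda(z)=\min\{z^2/\lambda^2,1\},\qquad\text{so that}\qquad\psi_\lambda\Big(\sum_{i=1}^rz_i\Big)\le r\sum_{i=1}^r\psi_\lambda(z_i).\tag{2}$$
The affine functions form a finite-dimensional space, which is closed under convergence in probability. Assumption A therefore gives
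$$c_0:=\inf_{a\text{ affine}}\mathrm E\,\psi_1(a(\mathbf x)-f)>0.$$

### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $S_j$ be the partial sums of i.i.d. real random variables, let $j\le k$, and put $\Psi=\mathrm E\psi_\lambda(S_k)$. If $\Psi\le1/4$, then $\mathrm E\psi_\lambda(S_j)\le42(j/k)\Psi$. In all cases, $\mathrm E\psi_\lambda(S_j)\le42\Psi$.*

Set $\tau=c_0/(2\Delta\cdot126^L)\le1$ and $\lambda_l=\tau k^{-1+2^{-l}}$. Let $\omega_l$ be the infimum of $\mathrm E\psi_{\lambda_l}(Y-f)$ over networks of depth $l$. Then $\omega_0\ge c_0$. We claim that
$$\omega_{l-1}\le126\,\omega_l+2\Delta\tau.\tag{3}$$

Write the output of a network of depth $l$ as $Y=b+\sum_{i=1}^k\alpha(\theta_i^l)z(\theta_i^l)_+$, where $z(\theta)$ is the pre-activation of neuron $\theta$. Condition on $\mathbf x$ and $\Theta_{<l}$. Then $Y-f$ is the sum of the i.i.d. variables
$$X_i=\alpha(\theta^l_i)z(\theta^l_i)_+-(f-b)/k.$$
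Let $\Psi$ be the conditional mean of $\psi_{\lambda_l}(Y-f)$, and suppose for now that $\Psi\le1/4$ and $|f-b|\ge\tau$.

A silent draw has $\psi_{\lambda_l}(X_i)\ge k^{-2^{1-l}}$. By Lemma 1 applied to one summand, each draw is silent with probability at most $42\Psi k^{2^{1-l}-1}$. For $j=\lceil k^{1-2^{1-l}}\rceil$, the first $j$ draws therefore contain a silent one with probability at most $84\Psi$. Define
$$Y'=b+\frac kj\sum_{i\le j}\alpha(\theta^l_i)z(\theta^l_i).$$
If none of these draws is silent, then $Y'-f=(k/j)S_j$. Since $\lambda_{l-1}\ge\lambda_l\sqrt{k/j}$, we have
$$\psi_{\lambda_{l-1}}\big((k/j)S_j\big)\le(k/j)\psi_{\lambda_l}(S_j).$$
Lemma 1 now bounds the conditional mean of $\psi_{\lambda_{l-1}}(Y'-f)$ by $126\Psi$. This bound is trivial when $\Psi>1/4$, and $\Pr(|f-b|<\tau)\le2\Delta\tau$. For each fixed $\Theta_l$, the variable $Y'$ is the output of a network of depth $l-1$. This proves (3).

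Iterating gives $c_0\le126^L(\omega_L+\Delta\tau)$, so $\omega_L\ge c_0/(2\cdot126^L)$. By (1), $\mathcal E_L(k)\ge\lambda_L^2\omega_L/20$, which is the stated bound. ∎

### 6.2 Proof of Lemma 1

The last claim is trivial if $\Psi>1/4$, so assume $\Psi\le1/4$. Let $\varphi$ be the characteristic function of one summand. For $|t|\le1/\lambda$ we have $1-\cos tz\le2\psi_\lambda(z)$, and hence $\operatorname{Re}\varphi(t)^k\ge1-2\Psi\ge1/2$.

Write $\varphi^k=re^{i\vartheta}$ with $r\ge1/2$ and $|\vartheta|\le\pi/3$. Continuity from $t=0$ gives $\varphi^j=r^se^{is\vartheta}$, where $s=j/k$. Therefore
$$1-\operatorname{Re}\varphi^j\le(1-r^s)+(1-\cos s\vartheta)\le2s(1-r)+s(1-\cos\vartheta)\le6s\Psi.$$
Average over $|t|\le1/\lambda$ and use $1-(\sin z)/z\ge\psi_1(z)/7$. ∎

### 6.3 Proof of Theorem 2

We may assume that $k$ is large. The *mass* of neuron $i$ is $kp_i$, and all our masses are positive integers. For a neuron $h$, let $[h]$ be its output times its count, and let $\widehat h$ be its output times its mask. A *signal* of a layer is an affine function of its masked outputs.

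Every signal is bounded, since the input is bounded and there are finitely many masks. In particular, a layer with a single neuron can pass on a signal exactly, so a network can always be padded to a greater depth.

A *code of size $q$* is a finite family of nonnegative signals $(Z_a,I_a)_{a\in\mathcal A}$ of one layer, where $2q\le k$. On a given run, it *holds* $v\in[0,1]$ if there are an index $a^*$ and an integer $N\in[1,2q]$ such that
$$I_{a^*}=0,\qquad I_a\ge1\ \ (a\ne a^*),\qquad Z_{a^*}=N\Big(1+\frac v{2k}\Big).$$
For $1\le n\le2q$, define the signal $v_{a,n}=2k(Z_a/n-1)$, so that $v_{a^*,N}=v$. For a signal $z$, let $\langle z\rangle_a$ be the next-layer neuron $(z-\Lambda I_a)_+$, where $\Lambda\ge\sup|z|$. When the code holds a value, this neuron outputs $z_+$ if $a=a^*$ and zero otherwise.

**Lemma 2.** *The following codes of size $q'$ can be built from neurons of mass $q'$. Each works on runs where all these neurons have counts in $[1,2q']$.*

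1. *In the first layer, $O(1)$ neurons give a code, indexed by the cells of $f$, that holds $f$ outside a set of inputs of probability at most $k^{-10}$.*
2. *Given a code of size $q$, $6q|\mathcal A|$ neurons in the next layer give a code indexed by $1\le n\le2q$. If the old code holds $v$, so does the new one, with true index $n=N$.*

**One round.** We build the network in rounds of two layers. Round $t$ has a scale $s=s_t$ and starts from a signal $A$ that estimates $f$. Initially $s_0=k$ and $A=0$. Put
$$e=s/k,\qquad q=\lceil200\log s\rceil,\qquad\mu=\lceil s/q^3\rceil.$$
Each of the two layers contains a code of size $q$ from Lemma 2, some *heavy* neurons of mass $\mu$, and one *carrier* that takes the remaining mass.

- The first layer has carrier $h_1=(A+2)_+$ and heavy neurons $r_{a,n}=\langle e+A-v_{a,n}\rangle_a$. Let $U_n=\sum_a\widehat r_{a,n}$. In round 0, $n$ instead ranges over the cells, $r_n=(1-f_n(\mathbf x))_+$ where $f_n$ is the affine piece on cell $n$, and $U_n=\widehat r_n$.
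- The second layer has carrier $h_2=\widehat h_1$ and heavy neurons $o_n=\langle4e-U_n\rangle_n$, gated by the first layer's code.

The new estimate is
$$A'=\widehat h_2-2+\sum_n\widehat o_n-3e.$$
We set $s_{t+1}=C_1\sqrt{s_t}\log^2s_t$ for a sufficiently large $C_1\ge1$. We stop after $L$ rounds, or earlier if $s_t$ falls below a large constant $s_*$, and output the last estimate. We choose $s_*$ so that $s_{t+1}\le\min\{s_t/2,s_t^{2/3}\}$ in every round performed.

Since $s_t\ge\sqrt{s_{t-1}}$, each layer has $O(q^2)$ neurons. The non-carriers have total mass $O(q^3+s/q)\le s/2$, and $\mu\ge q$.

**Good rounds.** By the Chernoff bound, a binomial variable with mean $\nu\ge q$ is within $\frac12\sqrt{\nu q}$ of $\nu$ with probability at least $1-2\exp(-q/12)$. Call a round *good* if this holds, in both layers, for each non-carrier count and for their total. In round 0, also require that $\mathbf x$ avoids the exceptional set of Lemma 2. A round fails to be good with probability at most $2s^{-10}$.

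Suppose that all rounds so far are good and $|A-f|\le e$. Only the true index contributes to $A'$, and $e+A-f\in[0,2e]$. Thus
$$A'=(A+2)\epsilon_1\epsilon_2-2+\big(4e-(e+A-f)\epsilon\big)\epsilon'-3e,$$
where $\epsilon_1,\epsilon_2$ are the carrier masks and $\epsilon,\epsilon'$ are masks of heavy neurons. This equals $f$ when all four masks are one. The carrier masks are within $\sqrt{sq}/k$ of one, and the heavy masks are within $q^2/\sqrt s$ of one. Hence $|A'-f|\le s_{t+1}/k$, which continues the induction.

**Bad rounds.** On every run $0\le o_n\le4e$, so
$$|A'-f|\le|A-f|\epsilon_1\epsilon_2+3|\epsilon_1\epsilon_2-1|+3e+4e\sum_n\epsilon(o_n),\tag{4}$$
where $\epsilon(o_n)$ is the mask of $o_n$. These masks are independent of $A$ and $f$. Binomial moments give $\|\epsilon_1\epsilon_2-1\|_4\le C\sqrt s/k$ and $\|\epsilon(o_n)\|_4\le C$. Therefore, also conditionally on any earlier event,
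$$\|A'-f\|_4\le(1+C\sqrt s/k)\|A-f\|_4+Cs^2/k.$$
The scales decrease geometrically. Conditionally on the rounds before $t$ being good, we get $\|Y-f\|_4\le Cs_t^2/k$. By Cauchy–Schwarz, the runs whose first bad round is $t$ contribute at most $C(s_t^2/k)^2s_t^{-5}$ to $\mathrm E(Y-f)^2$. These contributions sum to $O(k^{-2})$.

Consequently $\mathrm E(Y-f)^2\le(s_t^2+C)/k^2$ after $t$ rounds. Induction gives $s_t\le k^{2^{-t}}(C_1\log^2k)^2$, which proves the first claim. The second follows from $s_{t+1}\le s_t^{2/3}$.

With all masks equal to one, the output is exactly $f$ outside the exceptional set. On that set, (4) bounds the error by $Ck$. This gives the bound $\mathcal L-\mathcal L_*=O(k^{-8})$ in the remark. ∎

### 6.4 Proof of Lemma 2

For part 1, choose $\gamma>0$ so small that some $g_i(\mathbf x)$ lies in $(0,\gamma)$ with probability at most $k^{-10}$. Index the cells by $a_i=\mathbf 1\{g_i>0\}$, and put
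$$Z_a=\Big[\Big(1+\frac{f_a}{2k}\Big)_+\Big],\qquad I_a=\frac1\gamma\sum_{i:a_i=0}[(g_i)_+]+\frac1\gamma\sum_{i:a_i=1}[(\gamma-g_i)_+].$$
Outside the exceptional set, $I_a$ vanishes for the true cell and is at least one for every other cell.

For part 2, put
$$Z'_n=\sum_a\Big[\Big\langle1+\frac{v_{a,n}}{2k}\Big\rangle_a\Big],\qquad I'_n=2\sum_a\Big([\langle n-Z_a\rangle_a]+[\langle Z_a-n-\tfrac12\rangle_a]\Big).\tag{5}$$
Only $a=a^*$ contributes, and $Z_{a^*}\in[N,N+\frac12]$. Hence $I'_N=0$ and $I'_n\ge1$ for $n\ne N$. Also, $Z'_N$ is $1+v/(2k)$ times a count in $[1,2q']$. ∎

### 6.5 Proof of Theorem 3

Assume that $k$ is large. Let $T=2^r\in[k^{4/3},2k^{4/3})$ and $q=\lceil200\log k\rceil$. The letter $P$ denotes factors polynomial in $\log k$. Each layer has at most $P$ neurons of mass $q$ and one carrier with the remaining mass.

Let $G$ be the event that all non-carrier counts lie in $[1,2q]$ and that $\mathbf x$ avoids the exceptional sets in Lemma 2 and Step 1 below. There will be $O(T)$ layers, so $\Pr(G^c)\le k^{-9}$. Two final single-neuron layers apply $u\mapsto1-(1-u_+)_+$, which clips the output to $[0,1]$. It therefore suffices to bound the error on $G$.

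**Step 1: binary digits.** Put $v_0=f$, $b_i=\mathbf 1\{v_{i-1}>1/2\}$ and $v_i=2v_{i-1}-b_i$. The integer $J=\sum_{i\le r}b_i2^{r-i}$ satisfies $|J/T-f|\le1/T$.

From a code holding $v_{i-1}$ we build one holding $v_i$, indexed by pairs $(n,b)$ with $b\in\{0,1\}$. To obtain $Z'_{n,b}$, replace $v_{a,n}$ by $2v_{a,n}-b$ in (5). Set
$$I'_{n,0}=I'_n+\frac1\gamma\sum_a[\langle v_{a,n}-\tfrac12\rangle_a],\qquad I'_{n,1}=I'_n+\frac1\gamma\sum_a[\langle\tfrac12+\gamma-v_{a,n}\rangle_a].$$
The true index is $(N,b_i)$ unless $v_{i-1}\in(\frac12,\frac12+\gamma)$. For small $\gamma$, these exceptions have total probability at most $k^{-10}$.

The neurons $(1-I'_{n,b})_+$ are indicators of the true index. On neurons with values in $\{0,1\}$, the neuron $(1-\sum[h])_+$ computes NOR exactly. We can thus compute each $b_i$ and its complement, and carry both forward as NORs of each other. This takes $O(r)$ layers.

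**Step 2: the timer.** Consider a layered NOR circuit with $T$ cycles of two layers, numbered $j=T-1,\dots,0$. Each layer carries the digits, their complements, and a constant-one gate (a NOR with no inputs), which we call gate 1. The first layer of cycle $j$ also has a *stop* gate, equal to one exactly when $J=j$. This gate is a NOR of $r$ literals. Every gate of the second layer, including gate 1, takes the stop gate as an extra input. Thus all gates are zero at the end of cycle $J$.

We implement the circuit as follows. For a layer with carrier $h_0$ and gates $h_1,h_2,\dots$, define
$$S=\frac1k\sum_{j\ge0}[h_j],\qquad D_j=[h_j]-q\widehat h_0,\qquad B_i=\sum_{j\ge1}D_j+D_1-4q\sum_{j\to i}D_j,$$
where $j\to i$ ranges over the inputs of gate $i$ in the next layer. The next layer is
$$h'_0=(\chi-S)_+,\qquad h'_i=(\chi-S+B_i/k)_+.$$
The bias $\chi$ is $3$ for the first layer of a cycle and $3+1/T$ for the second.

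Suppose that $h_0=0$, that gate 1 is on, and that each gate outputs either $0$ or a common value $H\ge4k$. Then $S\ge4$, so $h'_0=0$. Moreover,
$$h'_i=\Big(\chi+\frac1k\Big([h_1]-4q\sum_{j\to i}[h_j]\Big)\Big)_+.$$
This is zero if some input is on. Otherwise it equals $H'=\chi+[h_1]/k\ge H/k$, which does not depend on $i$. We start from a layer with $h_0=0$ and $H=4k^{2T}$. The network then simulates the circuit until the end of cycle $J$, where all its neurons output zero.

**Step 3: the ramp.** There are $J$ cycles left. In these layers, put $d_i=h_i-h_0$ and $\xi=\frac1k\sum_{i\ge1}m_id_i$. Since the counts sum to $k$, we have $S=h_0+\xi$.

As long as $h_0\le4$ and $|d_i|\le1$, we have $|D_j|\le Cq$. In the next layer this gives $|d'_i|\le|B_i|/k\le P/k$ and $|\xi'|\le P/k^2$. Since $P/k^2=o(1/T)$, induction shows that these bounds persist, that the carrier is never clipped, and that it gains $1/T\pm P/k^2$ per cycle. We output the signal $S$ of the last layer. It equals
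$$J/T+\sum_l\pm\xi_l,$$
where the sum is over the ramp layers and the sign depends on the parity of $l$.

After the first $PT/k$ cycles of the ramp, the carrier exceeds every $|B_i|/k$. No gate is clipped from then on, so $d'_i=B_i/k$. Write $B_i=\sum_j\kappa_{ij}D_j$, and note that $D_j=(m_j-q\epsilon_0)h_0+m_jd_j$. It follows that
$$\xi_l=h_0^{l-1}\zeta_l+O(P/k^3),\qquad \zeta_l=\frac1{k^2}\sum_{i,j\ge1}m_i^l\kappa_{ij}\big(m_j^{l-1}-q\epsilon_0^{l-1}\big).$$
In the earlier cycles the same formula holds with error $P/k^2$. The errors therefore total at most $PT/k^3$.

On $G$ we may replace $h_0^{l-1}$ by $\min\{h_0^{l-1},4\}$, and we bound the resulting sum without conditioning on $G$. This factor is determined by $\mathbf x$ and $\Theta_{\le l-2}$. The variable $\zeta_l$ is independent of these, has mean zero, and has variance at most $P/k^4$. Given $\mathbf x$, the terms of each parity are thus martingale differences. Hence
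$$\mathrm E[(Y-f)^2;G]\le P\big(T^{-2}+Tk^{-4}+T^2k^{-6}\big)\le Pk^{-8/3}.\qquad∎$$

### 6.6 Proof of Theorem 4

Let $\gamma>0$ be a small constant, and put $\eta=\gamma^3$, $\lambda=\eta/k^2$ and $\psi=\psi_\lambda$. The constants $C$ below depend only on $\Delta$. Let $V_0=\psi(Y-f)$. By (1), it suffices to derive a contradiction from $\mathrm EV_0\le\eta$. Replacing $Y$ by $(Y+1)_+-1$ does not increase the error, so we may assume that the network ends with this single-neuron layer.

Let $z^l_j$ and $h^l_j$ be the pre-activation and output of neuron $\theta^l_j$. Then $z_i^{l+1}=b_i+\sum_jM_{ij}h^l_j$, where $b_i$ is a function of $\theta_i^{l+1}$ and $M_{ij}$ is a function of $(\theta_i^{l+1},\theta^l_j)$. Let $Y_l$ be the output when the ReLUs in the layers after $l$ are replaced by the identity. It has the form
$$Y_l=\beta_l+\sum_j\alpha^l_jh^l_j,$$
where $\beta_l$ is a function of $\Theta_{>l}$ and $\alpha^l_j$ is a function of $(\theta^l_j,\Theta_{>l})$. Define
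$$u^l_j=\beta_l+k\alpha^l_jh^l_j,\qquad v^l_j=\beta_l+k\alpha^l_jz^l_j.$$
Their averages over $j$ are $Y_l$ and $Y_{l-1}$, respectively.

**Step 1: choosing a layer.** Let $\mathcal S_l$ be the event that layer $l$ has a silent draw, and let $\mathrm E_l$ average over $\Theta_l$ only. Under $\mathrm E_l$ the variables $(u^l_j-f)/k$ are i.i.d., and a silent draw gives the value $(\beta_l-f)/k$. Lemma 1 and a union bound yield
$$\mathrm E_l\mathbf 1_{\mathcal S_l}\le42\,\mathrm E_l\psi(Y_l-f)+\mathbf 1\{|f-\beta_l|<\eta\}.\tag{6}$$
Let $\rho_l=\Pr(\bigcup_{m\ge l}\mathcal S_m)$, which is zero for $l>L$. We have $Y_l=Y$ unless a later layer has a silent draw. Hence $\rho_l\le43\rho_{l+1}+C\eta$.

Given the draws, $Y_0$ is affine in $\mathbf x$, so $\rho_1\ge c_0-\eta>\gamma$. Let $l_0\ge2$ be the first index with $\rho_{l_0}\le\gamma$. Two applications of the recursion give
$$\rho_{l_0+1}\ge\gamma/2000.\tag{7}$$
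In particular, $l_0<L$. We will show that $\rho_{l_0+1}\le C\gamma^{3/2}$.

**Step 2: all later layers are tame.** Let $V$ equal one on $\bigcup_{m\ge l_0}\mathcal S_m$ and $V_0$ elsewhere. Then $\mathrm EV\le2\gamma$, and $\psi(Y_l-f)\le V$ for $l\ge l_0$. For $l_0\le l<L$, define
$$X^l_{ij}=\alpha_i^{l+1}(b_i/k+M_{ij}h^l_j)-(f-\beta_{l+1})/k^2.$$
Column $j$ sums to $(u^l_j-f)/k$, and the whole array sums to $Y_l-f$. The rows are i.i.d. under $\mathrm E_{l+1}$, and the columns are i.i.d. under $\mathrm E_l$.

For $S,T\subseteq[k]$, let $X^l(S,T)$ be the sum over $S\times T$, and put
$$Q^l_{S,T}=\mathrm E[V\mid\theta_S^{l+1},\theta_T^l,\Theta_{>l+1}].$$
We have
$$X^l(S,T)=X^l([k],[k])-X^l(S^c,[k])-X^l([k],T^c)+X^l(S^c,T^c).$$
Apply (2) and condition on $(\theta_S^{l+1},\theta_T^l,\Theta_{>l+1})$. Each partial sum is independent of the draws for the rows and columns that it omits. Lemma 1, used once for each of the middle terms and twice for the last, gives
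$$\mathrm E[\psi(X^l(S,T))\mid\Theta_{\ge l}]\le C\big(Q^l_{S,T}+Q^l_{\emptyset,T}+Q^l_{S,\emptyset}+Q^l_{\emptyset,\emptyset}\big).$$
For fixed $S,T$ and $l$ of fixed parity, $Q^l_{S,T}$ is a reverse martingale. Doob's $L^2$ inequality gives $\mathrm E\max_lQ^l_{S,T}\le C\sqrt\gamma$.

Each $X^l_{ij}$ is a signed sum of the four partial sums obtained by toggling $i$ in $S$ and $j$ in $T$. By (2), $\max_{i,j}\psi(X^l_{ij})$ is at most 16 times the average of $\psi(X^l(S,T))$ over $S,T$. Call layer $l$ *tame* if
$$\mathrm E\big[V+\max_{i,j}\psi(X^l_{ij})\mid\Theta_{\ge l}\big]\le\tfrac12.$$
Let $\mathcal T_l$ be the event that layers $l,\dots,L-1$ are all tame. It depends only on $\Theta_{\ge l}$. The bounds above, Doob's inequality for $\mathrm E[V\mid\Theta_{\ge l}]$ and Markov's inequality give $\Pr(\mathcal T_{l_0}^c)\le C\sqrt\gamma$.

**Step 3: tame layers only average and clip.** Fix $\Theta_{\ge l}$ with layer $l$ tame. With conditional probability at least $1/2$, we have $V<1$ and all $|X^l_{ij}|<\lambda$. Since $f$ is independent of the draws, two such runs have target values $f_1,f_2$ with $f_2-f_1\ge1/(3\Delta)$. We call them the *reference runs*.

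The column sums show that $|u^l_j-f|\le\eta$ in both reference runs. In at least one of them, $|f-\beta_l|>\eta$. Since $h^l_j\ge0$, the coefficients $\alpha^l_j$ are nonzero and have a common sign. If the sign is positive, then $u^l_j=\max\{v^l_j,\beta_l\}$ on every run, and we call $\beta_l$ a *floor*. Otherwise $u^l_j=\min\{v^l_j,\beta_l\}$, and $\beta_l$ is a *ceiling*. The last layer has floor $-1$.

Define the affine functions
$$\phi_{ij}(s)=\beta_{l+1}+k\alpha_i^{l+1}b_i+K_{ij}(s-\beta_l),\qquad K_{ij}=k\alpha_i^{l+1}M_{ij}/\alpha^l_j.$$
They satisfy $\phi_{ij}(u^l_j)=f+k^2X^l_{ij}$ and $v_i^{l+1}=\frac1k\sum_j\phi_{ij}(u^l_j)$. The reference runs show that $\phi_{ij}$ is within $2\eta$ of the identity at two points of $[-1,2]$ at distance at least $1/(4\Delta)$. Hence
$$|\phi_{ij}(s)-s|\le C\eta(1+|s|)\quad\text{for all }s.$$
Comparing $\phi_{ij}$ with $\phi_{i1}$ on $[0,1]$ gives $|K_{ij}-K_{i1}|\le C\eta/(1+|\beta_l|)$. The numbers $u^l_j-\beta_l$ have a common sign, so their absolute values average to $|Y_l-\beta_l|$. It follows that $|v_i^{l+1}-\phi_{i1}(Y_l)|\le C\eta(1+|Y_l|)$. Thus, on *every* run with these draws,
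$$|v_i^{l+1}-Y_l|\le C\eta(1+|Y_l|).\tag{8}$$

Now assume $\mathcal T_l$, and let $m>l$ be a layer with a floor. Then $Y_m\ge\max\{Y_{m-1},\beta_m\}$. In addition,
$$\mathcal S_m\ \text{ and }\ Y_{m-1}\le3\quad\Longrightarrow\quad Y_m\le\max\{\beta_m,-2\}+C_2\eta.\tag{9}$$
Indeed, if $Y_{m-1}\le-3$, then (8) gives $v^m_i\le-2$ for all $i$. Otherwise the $v^m_i$ are within $C_2\eta$ of each other, and a silent draw has $v_i^m\le\beta_m$. The mirror statements hold for ceilings.

Let $\mathcal G_l$ be the event that $\mathcal T_l$ holds and that $f$ is more than $(C_2+1)\eta$ above every floor and below every ceiling in the layers after $l$. It depends only on $(\mathbf x,\Theta_{\ge l})$ and increases with $l$. Applying (9), or its mirror, to the last layer with a silent draw shows that
$$\mathcal G_l\ \text{ and }\ V_0<1\quad\Longrightarrow\quad\text{no layer after }l\text{ has a silent draw}.\tag{10}$$

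On $\mathcal T_{l_0}$, let $\beta^-\ge-1$ be the highest floor and $\beta^+\le\infty$ the lowest ceiling after layer $l_0$. The reference runs for layer $l_0$ have no silent draws there, so $\beta^-\le f_1+\eta$ and $\beta^+\ge f_2-\eta$. Every run has $Y_m\ge\beta^-$ at the layer of the highest floor. Later floors do not decrease $Y_m$, and by the mirror of (9), later ceilings cannot bring it below $\beta^-$. Thus $Y\ge\beta^-$ on every run. Similarly, $Y\le\beta^+$ if $\beta^+\le2$.

On $\mathcal T_{l_0}\setminus\mathcal G_{l_0}$, therefore, either $V_0=1$ or $f$ is within $C\eta$ of $\beta^-$ or $\beta^+$. These two numbers depend only on the draws, so the event has probability at most $C\eta$. By Markov's inequality, all inputs outside a set of probability $C\eta/\sqrt\gamma$ satisfy
$$\Pr(\mathcal G_l^c\mid\mathbf x)\le C\sqrt\gamma\quad\text{for all }l\ge l_0.\tag{11}$$

**Step 4: silent draws are rare.** Let $\mathcal H_l$ be generated by $(\mathbf x,\Theta_{\le l})$, and consider an input satisfying (11). For $l_0<l\le L$, we claim that
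$$\mathrm E[\psi(Y_l-f)\mid\mathcal H_l]\le43\,\mathrm E[V_0\mid\mathcal H_l]+C\sqrt\gamma.\tag{12}$$
This is trivial for $l=L$. Otherwise, (10) gives $\psi(Y_{l+1}-f)\le V_0+\mathbf 1_{\mathcal G_{l+1}^c}$, and $Y_l=Y_{l+1}$ outside $\mathcal S_{l+1}$. Given $\mathbf x$, both $\mathcal G_{l+1}$ and $\beta_{l+1}$ are independent of $\Theta_{\le l}$. Also, $|f-\beta_{l+1}|<\eta$ implies $\mathcal G_{l_0}^c$. So (6) and (11) prove (12).

For $T\subseteq[k]$, let $U^l(T)=\sum_{j\in T}(u^l_j-f)/k$. Write $U^l(T)=(Y_l-f)-U^l(T^c)$ and use (2) and Lemma 1 as in Step 2. With (12), this gives
$$\mathrm E[\psi(U^l(T))\mid\mathcal H_l]\le C\sqrt\gamma+C\,\mathrm E[V_0\mid\mathcal H_{l-1},\theta^l_T]+C\,\mathrm E[V_0\mid\mathcal H_{l-1}].\tag{13}$$
For fixed $T$, the last two terms are martingales in $l$. By Doob's inequality, their maxima over $l$ have mean at most $C\sqrt\eta$.

Suppose that draw $j$ of layer $l>l_0$ is silent, an event determined by $\mathcal H_l$. By (11), $|f-\beta_l|\ge\eta$ with conditional probability at least $1/2$. In that case, toggling $j$ changes $U^l(T)$ by at least $\lambda$, so the average of $\psi(U^l(T))$ over $T$ is at least $1/4$. The left side of (13) thus averages to at least $1/8$. Markov's inequality now gives
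$$\rho_{l_0+1}\le C\sqrt\eta+C\eta/\sqrt\gamma\le C\gamma^{3/2}.$$
For small $\gamma$ this contradicts (7). ∎

### 6.7 Proof of Proposition 1

Condition on everything before the last mask. Then $Y-f=b-f+\sum_ia_i\epsilon_i$, where the $\epsilon_i$ are independent with mean one and variance $\delta/(1-\delta)$. Put $a=\sum_ia_i$. The conditional second moment is at least
$$(b-f+a)^2+\frac{\delta a^2}k\ge\frac\delta{k+\delta}(f-b)^2.$$
The conditional fourth moment is at most $C_\delta$ times the square of the second. By the Paley–Zygmund inequality, $(Y-f)^2$ exceeds half its conditional mean with probability at least $c_\delta$. Finally, $|f-b|\ge1/(4\Delta)$ with probability at least $1/2$, and (1) completes the proof. ∎

### 6.8 Proof of Proposition 2

First replace every neuron that is almost surely zero by a constant neuron with no outgoing weights. Next split every neuron of mass $\mu$ into $2\mu$ copies of mass $1/2$, dividing its outgoing weights by $2\mu$. Each layer now has $2k$ neurons with uniform probabilities. Finally, use the homogeneity of the ReLU to rescale each neuron to unit second moment, compensating in its outgoing weights. None of these steps changes the joint law of $(\mathbf x,Y)$. ∎
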